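\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{Consensus in an increasing population of agents whose incoming opinions are symmetric but have no mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the growing population in Markou's consensus model can settle on an opinion when the i.i.d.\ incoming opinions have no mean. We assume that their law is symmetric about a point $m$, that the weight $\psi(r)$ is nonincreasing while $r\psi(r)$ has positive derivative, and that the doubling times of the population $N(t)$ are nondecreasing up to a constant factor. We give a necessary and sufficient condition for all but a vanishing fraction of the opinions to converge to $m$. Besides the known upper limit on the speed of growth, it contains a lower limit. For weights of order $r^{-\beta}$, tails of order $r^{-\gamma}$ with $0<\beta,\gamma\le1$, and $N(t)\sim t^a$, convergence holds if and only if $\beta+\gamma>1$ and $a>\max\{(2-\gamma)/\beta,\ \gamma/(\beta+\gamma-1)\}$. For these power laws we also determine when the agents agree with one another. When they do, their common opinion has Gaussian or stable fluctuations, provided the power laws are asymptotically exact and $a\ne\gamma/\beta$.
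\end{abstract}

\section{Introduction}

In a consensus model each agent moves an opinion toward the opinions of the others, with a weight that depends on the distance between them. The weight may vanish beyond a confidence radius \cite{HK}, or stay positive and decay like a power \cite{CS}; see \cite{MT} for a review. Most of the theory keeps the number of agents fixed. Arrivals have been studied for linear gossip \cite{HM} and, by simulation, for bounded confidence \cite{GD}. Markou \cite{Mar1} let the population $N(t)$ of a symmetric all-to-all model grow without bound, with i.i.d.\ incoming opinions of finite variance and a weight bounded away from zero. He proved that the opinions converge to the incoming mean if the growth is slow enough, which for $N(t)\sim e^{t^\alpha}$ means $\alpha<1$. His continuum version \cite{Mar2} allows more general weights, with bounded deterministic incoming opinions. In both papers the consensus is located by the average opinion, which the interaction conserves.

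Our question is the following. \emph{If the incoming opinions have no mean, can the population still settle on a definite opinion, and how must it grow in order to do so?} For Cauchy opinions the average never settles, whatever the weight and the growth rate. We show that the agents can settle nevertheless. For example, if $\psi(r)=(1+r^2)^{-\beta/2}$ with $0<\beta\le1$ and $N(t)\sim t^a$, then all but a vanishing fraction of them converge to the center of the Cauchy law if and only if $a>1/\beta$. So a population can also grow too slowly. The reason is that a distant newcomer shifts the others by $1/N$ times the distance that it has travelled itself. A decaying weight delays this shift, and fast growth dilutes it in the meantime. We find the exact condition for all symmetric laws, under the assumptions on the weight and the arrival times in Section \ref{sec:main}.

Damping the influence of outliers is a basic idea of robust statistics \cite{Hub,Cat}, and it has been used against heavy-tailed channel noise in consensus algorithms with a fixed number of agents \cite{DTBS}. The passage from stable to Gaussian limits in Theorem \ref{thm:3} parallels the one for sums of truncated independent vectors \cite{ChS}. Here the truncation is produced by the interaction, and the main work is to reduce the system to such a sum without any moment assumption. We do this by comparing it with a system in which every newcomer is accompanied by its mirror image. The comparison uses two standard tools: conditioning on everything except signs \cite{LT}, and the quadratic contraction of a convex interaction about the center of mass \cite{Mal}.

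\section{Preliminaries and Main results}\label{sec:main}

We number the agents in order of arrival. Fix $N_0\ge1$ and deterministic times $0=t_1=\dots=t_{N_0}<t_{N_0+1}<\cdots$ tending to infinity, and let $N(t)=\#\{k:t_k\le t\}$. The opinion $x_k:[t_k,\infty)\to\R^d$ is continuous and, between arrivals, solves
\begin{equation}\label{eq:model}
\dot x_k=\frac1{N(t)}\sum_{j=1}^{N(t)}F(x_j-x_k),\qquad x_k(t_k)=X_k,\qquad F(x):=\psi(|x|)x .
\end{equation}
The vectors $X_1,\dots,X_{N_0}$ are deterministic, and the others are independent copies of a random vector $X$. We make the following assumptions.
\begin{itemize}
\item[(A1)] The weight $\psi\in C^1([0,\infty))$ is positive and nonincreasing, and $f(r):=r\psi(r)$ satisfies $f'>0$.
\item[(A2)] For some $m\in\R^d$ the vectors $X-m$ and $m-X$ have the same law, and $\P(X\ne m)>0$.
\item[(A3)] The doubling times $\tau_i:=t_{2^{i+1}}-t_{2^i}$ satisfy $\tau_i\le C_0\tau_j$ for all $0\le i\le j$ and some $C_0\ge1$.
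\end{itemize}
The weights $(1+r^2)^{-\beta/2}$ with $0\le\beta\le1$ satisfy (A1). Logarithmic, polynomial, stretched exponential and exponential growth satisfy (A3). We make no claim about asymmetric laws or faster decaying weights.

Since there are no moments, we cut distances off at $1$. Below, $\wedge$ and $\vee$ denote minimum and maximum.

\begin{definition}
Let
\[
\cD(t):=\frac1{N(t)}\sum_{k=1}^{N(t)}1\wedge|x_k(t)-m|,\qquad
\cA(t):=\frac1{N(t)^2}\sum_{j,k=1}^{N(t)}1\wedge|x_j(t)-x_k(t)| .
\]
The population \textbf{converges to $m$} if $\cD(t)\to0$ in probability as $t\to\infty$, and it converges almost surely if $\cD(t)\to0$ almost surely. It \textbf{reaches agreement} if $\cA(t)\to0$ in probability.
\end{definition}

A newcomer at distance $r$ from the rest of the population covers in time $\tau$ a distance comparable to
\[
H_\tau(r):=r\wedge\tau f(r).
\]
Our first result says that convergence is decided by a weak law of large numbers for these distances.

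\begin{theorem}\label{thm:1}
Assume (A1)--(A3). The population converges to $m$ if and only if both
\begin{equation}\label{eq:C1}
\frac{N(t+1)}{N(t)}\xrightarrow{t\to\infty}1\tag{C1}
\end{equation}
and
\begin{equation}\label{eq:C2}
Q_i:=2^i\,\E\Big(1\wedge\frac{H_{\tau_i}(|X-m|)^2}{4^i}\Big)\xrightarrow{i\to\infty}0 .\tag{C2}
\end{equation}
If \eqref{eq:C1} holds and $\sum_iQ_i<\infty$, the convergence is almost sure.
\end{theorem}

Condition \eqref{eq:C1} is a form of the condition $\sum_{k\le n}k^{-1}e^{-c(t_n-t_k)}\to0$ of \cite{Mar1}, as one sees by grouping the arrivals into unit time intervals. The new condition \eqref{eq:C2} works in the opposite direction, because $Q_i$ is nondecreasing in $\tau_i$. If $\inf\psi>0$ and \eqref{eq:C1} holds, it reduces to the Kolmogorov--Feller condition $r\P(|X-m|>r)\to0$.

We next specialize to power laws. We write $g\asymp h$ if $g/h$ stays between two positive constants, and $g\sim h$ if $g/h\to1$. Suppose that, as $r\to\infty$,
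\begin{equation}\label{eq:P}
\psi(r)\asymp r^{-\beta},\qquad \P(|X-m|>r)\asymp r^{-\gamma},\qquad 0<\beta\le1,\quad 0<\gamma\le1 .
\end{equation}
In particular $\E|X|=\infty$.

\begin{theorem}\label{thm:2}
Assume (A1), (A2) and \eqref{eq:P}, and let $\lambda,a,\alpha>0$.
\begin{itemize}
\item[(i)] If $N(t)\sim\lambda t^a$, the population converges to $m$ if and only if
\[
\beta+\gamma>1\quad\text{and}\quad a>a_*:=\max\Big\{\frac{2-\gamma}{\beta},\ \frac{\gamma}{\beta+\gamma-1}\Big\}.
\]
\item[(ii)] If $N(t)\sim e^{t^\alpha}$, it converges to $m$ if and only if $\beta+\gamma>1$ and $\alpha<1$.
\item[(iii)] If $N(t)\sim\lambda t^a$, it fails to reach agreement if and only if
\[
\beta+\gamma<1\quad\text{and}\quad a\ge a^*:=\frac{\gamma(1-\beta)}{\beta(1-\beta-\gamma)} .
\]
\end{itemize}
In (i) and (ii) the convergence is almost sure whenever it holds.
\end{theorem}

Polynomial growth therefore has three possible outcomes: convergence to $m$, agreement on an opinion that does not approach $m$, and disagreement. The last result identifies the common opinion in the first two cases. Define a scale $s(t)$ and an index $p$ by
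\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l|l}
\text{parameters}&s(t)&p\\ \hline
a\le\gamma/\beta&t^{a(1-\gamma)/\gamma}&\gamma\\
a>\gamma/\beta,\ \ 2\beta+\gamma>2&t^{(2-\gamma)/(2\beta)-a/2}&2\\
a>\gamma/\beta,\ \ 2\beta+\gamma=2&t^{1-a/2}\sqrt{\ln t}&2\\
a>\gamma/\beta,\ \ 2\beta+\gamma<2&t^{1+a(1-\beta-\gamma)/\gamma}&\gamma/(1-\beta)
\end{array}
\end{equation}
Let $\Phi_t$ be the flow of $\dot x=-F(x)$, let $h_t(x):=x-\Phi_t(x)$, and form the sum of independent vectors
\[
\hat m(t):=m+\frac1{N(t)}\sum_{k=1}^{N(t)}h_{t-t_k}(X_k-m).
\]

\begin{theorem}\label{thm:3}
Assume (A1), (A2), \eqref{eq:P} and $N(t)\sim\lambda t^a$, with parameters for which agreement is reached. Then
\begin{equation}\label{eq:repr}
\frac1{N(t)}\sum_{k=1}^{N(t)}1\wedge\frac{|x_k(t)-\hat m(t)|}{s(t)}\xrightarrow{t\to\infty}0\quad\text{in probability}.
\end{equation}
Suppose also that $a\ne\gamma/\beta$, that $r^\beta\psi(r)$ converges, and that the measures $r^\gamma\,\P\big(|X-m|>r,\ \frac{X-m}{|X-m|}\in\cdot\,\big)$ converge weakly as $r\to\infty$. Then $(\hat m(t)-m)/s(t)$ converges in law to a nonzero symmetric $p$-stable vector, which is Gaussian when $p=2$.
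\end{theorem}

From now on we translate so that $m=0$, and we write $N$ for $N(t)$. Sums run over the agents present. The letters $C,c$ denote positive deterministic constants, which may depend on the data of the model and on parameters already fixed. We write $Y=O_P(b)$ if $Y/b$ is tight, and $Y=o_P(b)$ if $Y/b\to0$ in probability.

\section{Reflection and Variance estimates}

This section uses only (A1) and (A2).

\subsection{The reflected model}

The average force exerted on an opinion $v$ by the two opinions $\pm w$ is $-G(v,w)$, where
\[
G(v,w):=\tfrac12\big(F(v+w)+F(v-w)\big)=\tfrac12\big(F(w+v)-F(w-v)\big).
\]
This function is odd in $v$ and even in $w$.

\begin{lemma}\label{lem:F}
The map $F$ is $\psi(0)$-Lipschitz and monotone, that is, $(v-w)\cdot(F(v)-F(w))\ge0$. Moreover:
\begin{itemize}
\item[(i)] $|F(v)-F(w)|\le2\psi(|v|\vee|w|)\,|v-w|\le4f(|v-w|)$.
\item[(ii)] $|G(v,w)|\le2f(|v|)$, and $|G(v,w)-F(v)|\le3\psi(|v|)(|v|\wedge|w|)\le3\sqrt{f(|v|)f(|w|)}$.
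\item[(iii)] $v\cdot G(v,w)\ge0$. For each $\rho>0$ there is $\kappa(\rho)\in(0,1)$ such that $v\cdot G(v,w)\ge2\kappa(\rho)|v|f(|v|)$ whenever $|w|\le\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $DF(x)$ is symmetric with eigenvalues in $[f'(|x|),\psi(|x|)]$. This gives the first sentence and $v\cdot G\ge0$.

For (i), let $|v|\ge|w|$ and write $F(v)-F(w)=\psi(|v|)(v-w)+(\psi(|v|)-\psi(|w|))w$. The last term has norm $f(|w|)-\psi(|v|)|w|\le\psi(|v|)(|v|-|w|)$. The second inequality follows from $|v|\ge|v-w|/2$.

Applying (i) to the two expressions for $G$ gives $|G(v,w)-F(v)|\le2\psi(|v|)|w|$ and $|G(v,w)|\le2f(|v|)$. These imply (ii), since $\psi(|v|)(|v|\wedge|w|)\le f(|v|)\wedge f(|w|)$.

For (iii), suppose first that $|v|\ge\rho$. Then $v\cdot(v\pm w)\ge0$ and $\psi(|v\pm w|)\ge\psi(2|v|)\ge\psi(|v|)/2$, so $v\cdot G\ge|v|f(|v|)/2$. If $|v|\le\rho$, then
\[
v\cdot G=\frac12\int_{-1}^1v\cdot DF(w+uv)v\,du\ge|v|^2\min_{[0,2\rho]}f',
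\]
and $|v|^2\ge|v|f(|v|)/\psi(0)$.
\end{proof}

The \emph{reflected model} is
\begin{equation}\label{eq:refl}
\dot y_k=-\frac1N\sum_jG(y_k,y_j),\qquad y_k(t_k)=X_k .
\end{equation}
It is the model \eqref{eq:model} for the $2N$ opinions $\pm y_k$.

By (A2) we may write $X_k=\eps_kZ_k$, where $Z=(Z_k)$ has the law of $(X_k)$, $\eps_k=1$ for $k\le N_0$, and the other $\eps_k$ are uniform signs, independent of each other and of $Z$. We write $\E_\eps$ and $\P_\eps$ for conditioning on $Z$. For $Z$-measurable vectors $v_k$,
\begin{equation}\label{eq:rad}
\E_\eps\Big|\sum_k\eps_kv_k\Big|^2\le N_0\sum_k|v_k|^2 .
\end{equation}
By the parities of $G$ we have $y_k=\eps_kz_k$, where $(z_k)$ solves \eqref{eq:refl} with data $Z$. Thus, given $Z$, the trajectories $y_k$ are independent. Put $H_k(t):=H_{t-t_k}(|X_k|)$.

\begin{proposition}\label{prop:refl}
There are a $Z$-measurable $\kappa\in(0,1)$ and a $Z$-measurable bounded function $\omega$, with $\omega(r)\to0$ as $r\to\infty$, such that almost surely, for all $k$ and $t\ge t_k$,
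\begin{gather}
|y_k(t)|\le|X_k|e^{-\kappa\psi(|X_k|)(t-t_k)},\label{eq:decay}\\
\int_{t_k}^tf(|y_k(u)|)\,du\le\frac{H_k(t)}\kappa,\qquad \frac\kappa2H_k(t)\le|X_k-y_k(t)|\le2H_k(t),\label{eq:length}\\
|y_k(t)-\Phi_{t-t_k}(X_k)|\le\omega(|X_k|)H_k(t).\label{eq:free}
\end{gather}
\end{proposition}

\begin{proof}
Let $\rho$ be the least positive integer such that, for every $n$, at least half of $|X_1|,\dots,|X_n|$ are at most $\rho$. It is finite by the strong law of large numbers. Take $\kappa=\kappa(\rho)$. By Lemma \ref{lem:F}(iii) every $|y_j|$ is nonincreasing, so at all times at least half of them are at most $\rho$. Hence
\begin{equation}\label{eq:radial}
\frac d{dt}|y_k|\le-\kappa f(|y_k|),\qquad|\dot y_k|\le2f(|y_k|).
\end{equation}
This gives \eqref{eq:decay} and the two upper bounds in \eqref{eq:length}. For the lower bound, either $|y_k(t)|\le|X_k|/2$, or $f(|y_k|)\ge f(|X_k|)/2$ on all of $[t_k,t]$. In both cases $|X_k|-|y_k(t)|\ge\kappa H_k(t)/2$.

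Let $\omega_0(r):=\sup_n n^{-1}\sum_{j\le n}1\wedge(|X_j|/r)$. This function is nonincreasing, and it tends to $0$ by the strong law. Lemma \ref{lem:F}(ii) gives $|\dot y_k+F(y_k)|\le3\omega_0(|y_k|)f(|y_k|)$. Using the monotonicity of $F$ and then \eqref{eq:radial}, we get for $X_k\neq0$
\[
|y_k(t)-\Phi_{t-t_k}(X_k)|\le\int_{t_k}^t|\dot y_k+F(y_k)|\,du
\le\frac3\kappa\int_{|y_k(t)|}^{|X_k|}\omega_0\,dr
\le\frac{6H_k(t)}{\kappa|X_k|}\int_0^{|X_k|}\omega_0\,dr .
\]
This is \eqref{eq:free} with $\omega(r)=6(\kappa r)^{-1}\int_0^r\omega_0$. If $X_k=0$, then $y_k\equiv0$.
\end{proof}

\subsection{The Variance functional}

The variance of the opinions is dominated by a few outliers, so we work with the differences $e_k:=x_k-y_k$. The interaction in \eqref{eq:model} is antisymmetric, so $\sum_kx_k=\sum_kX_k$. The average difference is therefore
\begin{equation}\label{eq:ebar}
\bar e(t):=\frac1N\sum_ke_k=\frac1N\sum_k\eps_k\big(Z_k-z_k(t)\big).
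\end{equation}
We set
\[
U(t)^2:=\sum_k|e_k-\bar e|^2,\qquad \cE(t)^2:=\frac1N\sum_k|e_k|^2=\frac{U^2}N+|\bar e|^2 .
\]
If $J$ is any set of at least $(1-\eta)N$ agents and $\eta\le1/2$, the Cauchy--Schwarz inequality on the complement of $J$ gives
\begin{equation}\label{eq:bulk}
\Big|\bar e-\frac1{|J|}\sum_{k\in J}e_k\Big|\le2\sqrt\eta\;\cE .
\end{equation}
So $\bar e$ describes the majority, and not just the outliers, as soon as $\cE$ is of the same order as $|\bar e|$. To estimate both, let $I_i:=[t_{2^i},t_{2^{i+1}}]$ and define the $Z$-measurable quantities
\[
\Sigma(t)^2:=\sum_{N_0<k\le N(t)}H_k(t)^2,\qquad
\sigma_i:=2^{-i}\Sigma(t_{2^{i+1}}),\qquad
W_L:=2^{-L/2}+\sum_{i=0}^L2^{(i-L)/2}\sigma_i .
\]
Note that $\Sigma$ is nondecreasing.

\begin{proposition}\label{prop:var}
For all $L\ge0$ and $t\ge0$,
\begin{gather}
\E_\eps\sup_{I_L}\cE^2\le C\kappa^{-2}W_L^2,\label{eq:upper}\\
\P_\eps\Big(|\bar e(t)|\ge\frac{\kappa\Sigma(t)}{4N(t)}\Big)\ge\frac3{32}.\label{eq:lower}
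\end{gather}
\end{proposition}

\begin{proof}
Since $F(y_j-y_k)+G(y_k,y_j)=G(y_j,y_k)$, between arrivals we have
\[
\dot e_k=\frac1N\sum_j\big(F(x_j-x_k)-F(y_j-y_k)\big)+\frac1N\sum_jF(y_j)+\zeta_k,
\qquad
\zeta_k:=\frac1N\sum_j\eps_j\big(G(z_j,z_k)-F(z_j)\big).
\]
Multiply by $e_k-\bar e$ and sum over $k$. The first term contributes
\[
-\frac1{2N}\sum_{j,k}(e_j-e_k)\cdot\big(F(x_j-x_k)-F(y_j-y_k)\big)\le0 .
\]
The second does not depend on $k$ and contributes nothing. Thus $\frac d{dt}U^2\le2U\|\zeta\|$, where $\|\zeta\|^2=\sum_k|\zeta_k|^2$. By \eqref{eq:rad} and Lemma \ref{lem:F}(ii),
\begin{equation}\label{eq:zeta}
\E_\eps\|\zeta\|^2\le\frac{9N_0}{N^2}\sum_{j,k}f(|y_j|)f(|y_k|)=9N_0\Big(\frac1N\sum_kf(|y_k|)\Big)^2 .
\end{equation}
A newcomer has $e_k(t_k)=0$, and $U^2=\min_v\sum_j|e_j-v|^2$. Hence $U(t_k)^2\le U(t_k^-)^2+|\bar e(t_k^-)|^2$. Induction over the arrivals, with the inequality $\sqrt{(u+v)^2+w^2}\le u+\sqrt{v^2+w^2}$ for $u\ge0$, yields
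\begin{equation}\label{eq:block}
\sup_{I_i}U\le U(t_{2^i})+\int_{I_i}\|\zeta\|\,dt+\Big(\sum_{t_{2^i}<t_k\le t_{2^{i+1}}}|\bar e(t_k^-)|^2\Big)^{1/2}.
\end{equation}

We may ignore the initial intervals $I_i=\{0\}$. On the others, $2^i\le N\le2^{i+1}$ and $\sum_kH_k^2\le B_i^2$, where $B_i:=2^i\sigma_i+\sum_{k\le N_0}|X_k|$. By Minkowski's inequality, \eqref{eq:zeta} and \eqref{eq:length}, the integral in \eqref{eq:block} has $L^2(\P_\eps)$ norm at most
\[
C\kappa^{-1}2^{-i}\sum_{k\le2^{i+1}}H_k(t_{2^{i+1}})\le C\kappa^{-1}2^{-i/2}B_i .
\]
The sum in \eqref{eq:block} has at most $2^i$ terms. By \eqref{eq:ebar}, \eqref{eq:rad} and \eqref{eq:length}, each has conditional expectation at most $C4^{-i}B_i^2$. Starting from $U(0)=0$ and adding over $i\le L$, we obtain
\begin{equation}\label{eq:U}
\Big(\E_\eps\sup_{I_L}U^2\Big)^{1/2}\le C\kappa^{-1}\sum_{i\le L}2^{-i/2}B_i\le C\kappa^{-1}2^{L/2}W_L .
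\end{equation}

To bound $\bar e$ uniformly, let $T=t_{2^{L+1}}$ and $V_k:=\int_{t_k}^T|\dot z_k|\,dt\le2H_k(T)/\kappa$, and discard the agents with $V_k=0$. Given $Z$, choose times $u_k\in[t_k,T]$ with densities $|\dot z_k|/V_k$, independently of the signs, and put $w_k:=-V_k\dot z_k(u_k)/|\dot z_k(u_k)|$. For $t\le T$, the vector $N(t)\bar e(t)$ is the average of $\sum_k\eps_kw_k\mathbf 1_{\{u_k\le t\}}$ over the $u_k$. Order the terms by increasing $u_k$, and bound the $N_0$ terms with fixed sign separately. Jensen's and Doob's inequalities then give
\[
\E_\eps\sup_{t\le T}|N(t)\bar e(t)|^2\le C\sum_kV_k^2\le C\kappa^{-2}B_L^2 .
\]
Since $2^{-L}B_L\le CW_L$, this and \eqref{eq:U} prove \eqref{eq:upper}.

Finally, write $N\bar e=v+S$, where $S$ collects the terms $k>N_0$ of \eqref{eq:ebar}. We have $V^2:=\E_\eps|S|^2\ge\kappa^2\Sigma^2/4$ by \eqref{eq:length}, and $\E_\eps|S|^4\le3V^4$. The Paley--Zygmund inequality gives $\P_\eps(|S|\ge V/2)\ge3/16$. Since $S$ is symmetric and $|v+S|\vee|v-S|\ge|S|$, \eqref{eq:lower} follows.
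\end{proof}

\section{Proof of Theorems}

We begin with three lemmas. The first relates $\sigma_i$ to the function
\[
Q_i(s):=2^i\,\E\Big(1\wedge\frac{H_{\tau_i}(|X|)^2}{4^is^2}\Big),\qquad s>0 .
\]
This function is continuous, nonincreasing, and tends to $0$ as $s\to\infty$. Also $Q_i(1)=Q_i$ and $Q_i(s)\le(1\vee s^{-2})Q_i$.

\begin{lemma}\label{lem:tails}
Assume (A1)--(A3), and let $s>0$.
\begin{itemize}
\item[(i)] $\E(1\wedge\sigma_i^2/s^2)\le CQ_i(s)$.
\item[(ii)] If $i\le L$ and $j=i+\lfloor(L-i)/4\rfloor$, then $\P(\sigma_i>2^{(L-i)/4}s)\le C2^{-(L-i)/4}Q_j(s)$.
\item[(iii)] If $2^i\ge2N_0$ and $Q_i(s)\ge q$ with $0<q\le1$, then $\P(\sigma_i\ge\sqrt q\,s/2)\ge q/12$.
\end{itemize}
The constants do not depend on $s$, $i$ or $L$.
\end{lemma}

\begin{proof}
We use that $H_{u\tau}\le uH_\tau$ for $u\ge1$. If $2^l\le k<2^{l+1}$ and $l\le i$, then $t_{2^{i+1}}-t_k\le C_0(i-l+1)\tau_i$. Hence
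\[
\E(1\wedge\sigma_i^2/s^2)\le\sum_{l\le i}2^{l-i}C_0^2(i-l+1)^2Q_i(s),
\]
which proves (i). By (A3), $Q_i(2^{j-i}s)\le C_0^22^{i-j}Q_j(s)$, so (i) and Markov's inequality give (ii).

For (iii), let $Y:=\sum_{N_0<k\le2^i}1\wedge\big(H_{\tau_i}(|X_k|)^2/(4^is^2)\big)$. Then $Y\le\sigma_i^2/s^2$, $\E Y\ge q/2$ and $\E Y^2\le\E Y+(\E Y)^2$. The Paley--Zygmund inequality gives $\P(Y\ge q/4)\ge q/12$.
\end{proof}

The second lemma is the usual diameter estimate (see \cite{MT}). Because $F$ is monotone, it applies to any part of the population, wherever the remaining agents are.

\begin{lemma}\label{lem:diam}
Assume (A1). Let $J$ be a fixed set of agents and $D:=\max_{j,k\in J}|x_j-x_k|$. At almost every time after they have all arrived,
\[
-4f(D)\le\dot D\le-\frac{|J|}Nf(D).
\]
\end{lemma}

\begin{proof}
At almost every time with $D>0$, a maximizing pair $j,k$ satisfies
\[
D\dot D=\frac1N\sum_l(x_j-x_k)\cdot\big(F(x_l-x_j)-F(x_l-x_k)\big).
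\]
By Lemma \ref{lem:F}, each term lies in $[-4Df(D),0]$. If $l\in J$, then $(x_j-x_k)\cdot(x_l-x_j)\le0\le(x_j-x_k)\cdot(x_l-x_k)$ and both weights are at least $\psi(D)$. Such a term is therefore at most $-\psi(D)D^2$.
\end{proof}

The third lemma evaluates our bounds for power laws.

\begin{lemma}\label{lem:power}
Assume (A1)--(A3) and \eqref{eq:P}, and let $s_i^2:=2^{-i}\,\E H_{\tau_i}(|X|\wedge2^{i/\gamma})^2$.
\begin{itemize}
\item[(i)] Condition \eqref{eq:C2} holds if and only if $s_i\to0$. If $s_i\to0$ geometrically, then $\sum_iQ_i<\infty$.
\item[(ii)] If $\tau_i\ge1$, then with $R=\tau_i^{1/\beta}$ and $R'=2^{i/\gamma}$,
\begin{equation}\label{eq:si}
2^is_i^2\asymp(R\wedge R')^{2-\gamma}+\tau_i^2\int_{R\wedge R'}^{R'}r^{1-2\beta-\gamma}\,dr .
\end{equation}
\item[(iii)] If $N(t)\sim\lambda t^a$, then $s_i\asymp s(t)$ for large $t\in I_i$. Moreover $N(t)s(t)^2\to\infty$, and
\begin{equation}\label{eq:scale}
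\cE(t)=O_P(s(t)),\qquad\Sigma(t)=O_P(N(t)s(t)),\qquad\liminf_{t\to\infty}\P\big(|\bar e(t)|\ge cs(t)\big)>0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We ignore the initial indices with $\tau_i=0$, for which $\sigma_i=s_i=0$. We have $2^i\P(|X|>\mu R')\asymp\mu^{-\gamma}$ for $\mu\ge1$. The variable $\xi:=H_{\tau_i}(|X|\wedge R')^2/(4^is_i^2)$ has $2^i\E\xi=1$. It takes its maximal value on $\{|X|>R'\}$, so $\xi\le C$, and therefore $Q_i(s_i)\ge c$.

On $\{|X|\le\mu R'\}$ we have $H_{\tau_i}(|X|)\le\mu H_{\tau_i}(|X|\wedge R')$, because $H_\tau(r)/r$ is nonincreasing. Thus $Q_i(us_i)\le C\mu^{-\gamma}+\mu^2u^{-2}$. Taking $\mu=\sqrt u$, we arrive at
\begin{equation}\label{eq:Qs}
Q_i(s_i)\ge c,\qquad Q_i(us_i)\le Cu^{-\gamma/2}\quad(u\ge1).
\end{equation}
So $Q_i\ge c(1\wedge s_i^2)$, and $Q_i\le Cs_i^{\gamma/2}$ when $s_i\le1$. This proves (i).

For $\tau_i\ge1$ we have $H_{\tau_i}(r)\asymp g(r):=r\wedge\tau_ir^{1-\beta}$, uniformly in $r>0$ and $i$. Evaluating $\int_0^{R'}\P(|X|>r)\,d(g^2)(r)$ gives \eqref{eq:si}. When $\beta=1$ the second term of \eqref{eq:si} does not arise, but it is then bounded by a multiple of the first.

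If $N(t)\sim\lambda t^a$, then $\tau_i\asymp t$ and $2^i\asymp t^a$ on $I_i$, and \eqref{eq:si} gives the table \eqref{eq:table}. In each row $2^{i/2}s_i$ is comparable to $2^{ci}$ or to $\sqrt i\,2^{ci}$ for some $c>0$. In particular $Ns^2\to\infty$. By Lemma \ref{lem:tails}(i) and \eqref{eq:Qs}, $\E\sigma_i^{\gamma/4}\le Cs_i^{\gamma/4}$. Hence, for large $L$,
\[
\E W_L^{\gamma/4}\le2^{-L\gamma/8}+C\sum_{i\le L}\big(2^{(i-L)/2}s_i\big)^{\gamma/4}\le Cs_L^{\gamma/4}.
\]
With \eqref{eq:upper}, this gives the first two claims of \eqref{eq:scale}. For $t\in I_L$ we have $\Sigma(t)/N(t)\ge\sigma_{L-1}/4$. By \eqref{eq:Qs}, Lemma \ref{lem:tails}(iii) and \eqref{eq:lower}, the event $|\bar e(t)|\ge c\kappa s(t)$ has probability at least $c$ for large $t$. Since $\kappa>0$ does not depend on $t$, the third claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
\textbf{Sufficiency}: Assume \eqref{eq:C1}. If $|X_k|\le M$ and $t_k\le t-T$, then $|y_k(t)|\le Me^{-\kappa\psi(M)T}$ by \eqref{eq:decay}. The other agents have limiting proportion $\P(|X|>M)$, since $N(t-T)/N(t)\to1$. Letting $T\to\infty$ and then $M\to\infty$, we get $N^{-1}\sum_k1\wedge|y_k(t)|\to0$ almost surely. It remains to show that $\cE(t)\to0$.

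Fix $s>0$. The index $j$ in Lemma \ref{lem:tails}(ii) is at least $L/4-1$. Summing that estimate over $i\le L$ gives
\[
\P\big(W_L>2^{-L/2}+Cs\big)\le C\sup_{j\ge L/4-1}Q_j(s),
\]
with $C$ independent of $s$. Under \eqref{eq:C2} we conclude that $W_L\to0$ in probability, and \eqref{eq:upper} gives $\cE(t)\to0$ in probability.

If $\sum_iQ_i<\infty$, Lemma \ref{lem:tails}(i) shows that $\sum_i\sigma_i^2<\infty$ almost surely. By Young's convolution inequality $\sum_LW_L^2<\infty$. Then \eqref{eq:upper} gives $\sum_L\sup_{I_L}\cE^2<\infty$ almost surely.

\medskip
\textbf{Necessity of \eqref{eq:C1}}: This step does not use (A3). Fix $k>N_0$ and let $x'$ be the solution with $X_k$ replaced by $-X_k$. It has the same law as $x$. By the monotonicity of $F$, the sum $\sum_j|x_j-x_j'|^2$ is nonincreasing after $t_k$, so $|x_j-x'_j|\le2|X_k|$ for all $j$. Hence $|\dot x_k-\dot x_k'|\le4\psi(0)|X_k|$, and $|x_k(t)-x_k'(t)|\ge|X_k|$ as long as $t-t_k\le\delta:=1/(4\psi(0))$. For such $t$ we get $2\E(1\wedge|x_k(t)|)\ge\E(1\wedge|X|)$. Therefore
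\[
\E\cD(t)\ge\frac12\,\E(1\wedge|X|)\Big(1-\frac{N(t-\delta)}{N(t)}\Big),\qquad t\ge\delta .
\]
Convergence forces $N(t-\delta)/N(t)\to1$, which implies \eqref{eq:C1}.

\medskip
\textbf{Necessity of \eqref{eq:C2}}: Suppose that the population converges, and that $Q_i>q$ infinitely often for some $q\in(0,1)$. Let $r_i:=\inf\{s>0:Q_i(s)\le q\}$, so that $r_i\ge1$ infinitely often. For each $n$ with $r_n\ge1$, choose $L\le n$ maximizing $2^{L/8}r_L$. Since $2^{L/8}r_L\ge2^{n/8}$, this produces an unbounded sequence of indices $L$ with
\[
r_L\ge1,\qquad Q_L(r_L)=q,\qquad r_j\le2^{(L-j)/8}r_L\quad(j\le L).
\]
We work along this sequence, at the times $t=t_{2^{L+1}}$, and put $b_L:=r_L+\sigma_L\ge1$.

Lemma \ref{lem:tails}(ii) with $s=2^{(L-i)/8}r_L\ge r_j$ gives
\[
\P\big(\sigma_i>2^{3(L-i)/8}r_L\big)\le C2^{-(L-i)/4}.
\]
Use this for $i\le L-K$, and use the deterministic bound $\sigma_i\le2^{L-i}\sigma_L$ for $L-K<i\le L$. Outside an event of probability $C2^{-K/4}$ we find $W_L\le Cr_L+C2^{K/2}\sigma_L$, with $C$ independent of $K$. Hence $\cE=O_P(b_L)$ by \eqref{eq:upper}.

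Fix $\eta\in(0,1/2)$ and choose $M$ with $\P(|X|>M)<\eta$. Let $J_0:=\{k\le N:|X_k|\le M\}$ and $J:=\{k\in J_0:|x_k|\le1\}$. Then $|J_0\setminus J|\le N\cD$, so $|J|\ge(1-\eta)N$ with probability tending to $1$. The set $J_0$ is $Z$-measurable, so \eqref{eq:rad} gives $\sum_{J_0}y_k=O_P(\sqrt N)$. Consequently
\[
\Big|\sum_{k\in J}e_k\Big|\le(1+M)N\cD+\Big|\sum_{k\in J_0}y_k\Big|=o_P(N).
\]
By \eqref{eq:bulk}, $|\bar e|\le o_P(1)+2\sqrt\eta\,\cE$. As $\eta$ is arbitrary, $\bar e=o_P(b_L)$.

On the other hand, by Lemma \ref{lem:tails}(iii) and \eqref{eq:lower}, with probability at least $q/128$ we have both $\sigma_L\ge\sqrt q\,r_L/2$ and $|\bar e|\ge\kappa\sigma_L/8$. On this event $|\bar e|\ge\kappa\sqrt q\,b_L/24$. Since $\kappa>0$ does not depend on $L$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
\textbf{Convergence}: If $N(t)\sim\lambda t^a$, then (A3) and \eqref{eq:C1} hold. By Theorem \ref{thm:1} and Lemma \ref{lem:power}, the population converges if and only if $s(t)\to0$. In that case $s_i\to0$ geometrically, so the convergence is almost sure. In the first row of \eqref{eq:table}, $s(t)$ does not tend to $0$. In the second and third it does so exactly when $a>(2-\gamma)/\beta$, and there $\beta+\gamma>1$ automatically. In the fourth it does so exactly when $a(\beta+\gamma-1)>\gamma$. Each of these two conditions on $a$ implies $a>\gamma/\beta$. Part (i) now follows from the identity
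\[
(2-\gamma)(\beta+\gamma-1)-\beta\gamma=(1-\gamma)(2\beta+\gamma-2).
\]

Now let $N(t)\sim e^{t^\alpha}$. For $\alpha\ge1$ the condition \eqref{eq:C1} fails, and its necessity did not require (A3). For $\alpha<1$ it holds, and $\tau_i\asymp i^{1/\alpha-1}$, so (A3) holds too. If $2\beta+\gamma\ge2$, then \eqref{eq:si} bounds $2^is_i^2$ by a power of $i$. If $2\beta+\gamma<2$, it gives $s_i\asymp\tau_i2^{i(1-\beta-\gamma)/\gamma}$. Thus $s_i\to0$ geometrically if $\beta+\gamma>1$, and $s_i\to\infty$ otherwise. This proves (ii).

For (iii), the table \eqref{eq:table} shows that $s(t)\ge t^{1/\beta}$ for $t\ge1$ if $\beta+\gamma<1$ and $a\ge a^*$, and that $s(t)=o(t^{1/\beta})$ in all other cases.

\medskip
\textbf{Agreement when $s(t)=o(t^{1/\beta})$}: Fix $\eta\in(0,1/2)$. Choose $\theta<1$ with $\theta^a>1-\eta/3$, and $M$ with $\P(|X|>M)+M^{-2}<\eta/3$. Let
\begin{equation}\label{eq:J}
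J:=\big\{k\le N(\theta t):\ |X_k|\le M,\ |e_k(\theta t)|\le M\cE(\theta t)\big\}.
\end{equation}
By the strong law and Chebyshev's inequality, almost surely $|J|\ge(1-\eta)N(t)$ for large $t$. By \eqref{eq:scale}, the diameter of $J$ satisfies
\[
D(\theta t)\le2M(1+\cE(\theta t))=o_P(t^{1/\beta}).
\]
Lemma \ref{lem:diam} gives $\dot D\le-f(D)/2$ on $[\theta t,t]$. Since $f(r)\ge cr^{1-\beta}$ for $r\ge1$, the diameter is at most $1$ after a time $o_P(t)$. From then on it decays exponentially, so
\begin{equation}\label{eq:D}
\P\big(D(t)\le e^{-ct}\big)\to1 .
\end{equation}
Hence $\cA(t)\le2\eta+o_P(1)$, and $\eta$ is arbitrary.

\medskip
\textbf{Disagreement when $s(t)\ge t^{1/\beta}$}: Suppose that agreement is reached. We show that the majority is then too far from the origin for the newcomers to join it in time. Fix $\eta\in(0,1/2)$ and $M$ with $\P(|X|>M)<\eta$. At time $t$, choose an agent $l$ with $N^{-1}\sum_k1\wedge|x_k-x_l|\le\cA(t)$. With probability tending to $1$, the set $\{k:|X_k|\le M,\ |x_k-x_l|\le1\}$ has at least $(1-\eta)N$ elements. By \eqref{eq:bulk}, each of its elements $j$ then satisfies
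\[
|x_j-\bar e|\le2+M+2\sqrt\eta\,\cE .
\]
Take $\eta$ small and use \eqref{eq:scale}. We obtain $\delta>0$ such that for all large $t$, with probability at least $\delta$, at least half of the agents have $|x_j(t)|\ge2\delta t^{1/\beta}$.

Apply this at $t=t_k$. For large $k$, with probability at least $\delta/2$, agent $k$ arrives at distance at least $\delta t_k^{1/\beta}$ from at least $k/2$ agents. By Lemma \ref{lem:diam} for a pair, the $\beta$-th power of such a distance decreases at rate at most $C$ while the distance exceeds $1$. So there is $\theta'>1$, independent of $k$, such that all these distances remain at least $1$ until time $\theta't_k$. For large $t$ it follows that
\[
\E\cA(t)\ge\frac1{N(t)^2}\sum_{t/\theta'\le t_k\le t}\frac{\delta k}4\ge c,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
\textbf{The common opinion}: Here $s(t)=o(t^{1/\beta})$, so we may use the set $J$ of \eqref{eq:J}. By \eqref{eq:bulk} and \eqref{eq:decay}, for large $t$ every $j\in J$ satisfies
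\[
|x_j(t)-\bar e(t)|\le D(t)+Me^{-\kappa\psi(M)(1-\theta)t}+2\sqrt\eta\,\cE(t).
\]
The first two terms are $o_P(s(t))$, by \eqref{eq:D} and because $s(t)$ is at least a negative power of $t$. Since $\cE=O_P(s)$ and $\eta$ is arbitrary, \eqref{eq:repr} holds with $\bar e$ in place of $\hat m$.

The flow is odd, so $\bar e-\hat m=N^{-1}\sum_k\eps_k(\Phi_{t-t_k}(Z_k)-z_k(t))$. For $M\ge\max_{k\le N_0}|X_k|$, \eqref{eq:rad} and \eqref{eq:free} give
\[
\E_\eps|\bar e-\hat m|^2\le N_0\Big(\frac{M^2}N\sup_r\omega(r)^2+\frac{\Sigma^2}{N^2}\sup_{r>M}\omega(r)^2\Big).
\]
Using Lemma \ref{lem:power}(iii), let $t\to\infty$ and then $M\to\infty$. We get $\bar e-\hat m=o_P(s)$, which proves \eqref{eq:repr}.

\medskip
\textbf{The limit law}: Put $b=N(t)s(t)$, $R=t^{1/\beta}$ and $R'=N(t)^{1/\gamma}$. We need the limit of $b^{-1}\sum_kh_{t-t_k}(X_k)$. The first $N_0$ terms are negligible, and the others are independent and symmetric. They satisfy $|h_{t-t_k}(x)|\le|x|\wedge Ct|x|^{1-\beta}$.

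Let $\ell:=\lim r^\beta\psi(r)>0$. The flow is radial, and $|\Phi_u(x)|^\beta$ decreases at a rate that tends to $\beta\ell$ as $|\Phi_u(x)|\to\infty$. Comparison with the flows of rates $(1\pm\delta)\beta\ell$ shows that, as $|x|\to\infty$, uniformly in $u>0$,
\begin{equation}\label{eq:h}
h_u(x)=(1+o(1))\,\chi(u|x|^{-\beta})\,x,\qquad\chi(v):=1-(1-\beta\ell v)_+^{1/\beta}.
\end{equation}
Here we used that $\chi$ is concave with $\chi(0)=0$, so a factor $1\pm\delta$ in its argument changes its value by at most that factor. Note that $\chi(v)\sim\ell v$ as $v\to0$, and $\chi(v)=1$ for large $v$.

Let $\Lambda\ne0$ be the limiting measure on the unit sphere, and let $\nu=\gamma r^{-1-\gamma}dr\,\Lambda(d\vartheta)$ in polar coordinates. Then $r^\gamma\P(X/r\in\cdot)\to\nu$ away from the origin. By the Poisson limit theorem for independent rare events, the points $(t_k/t,X_k/R')$ converge in law, on each set $[0,1]\times\{|x|>\mu\}$, to a Poisson process of intensity $d(u^a)\,\nu(dx)$.

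\emph{First and fourth rows of \eqref{eq:table}.} We follow the usual point process argument for stable limits \cite{Res}. In the first row $R'/R\to0$, since $a\neq\gamma/\beta$. In the fourth row $R'/R\to\infty$. By \eqref{eq:h}, $b^{-1}h_{(1-u)t}(R'x)$ converges locally uniformly on $[0,1)\times(\R^d\setminus\{0\})$ to a positive multiple of
\[
x\qquad\text{and}\qquad(1-u)|x|^{-\beta}x,
\]
respectively. So the terms with $|X_k|>\mu R'$ converge in law to the corresponding Poisson sum. The remaining terms have total variance at most $C\mu^{2-\gamma}$ and $C\mu^{2-2\beta-\gamma}$, respectively. Letting $\mu\to0$, we obtain a symmetric infinitely divisible limit with no Gaussian part. Its L\'evy measure is the image of $d(u^a)\,\nu(dx)$ under the limiting map. This image is nonzero and homogeneous of degree $-p$, so the limit is $p$-stable.

\emph{Second and third rows.} Here $t^2R'^{\,2-2\beta}/b^2$ is comparable to $(R/R')^{2\beta+\gamma-2}$ and to $1/\ln t$, respectively, and so tends to $0$. There are $O_P(1)$ agents with $|X_k|>R'$, and $\max_k|X_k|=O_P(R')$. Their total contribution is therefore $o_P(1)$. The other normalized terms are uniformly $o(1)$. By Lindeberg's theorem it suffices to show that
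\[
\Gamma_t:=b^{-2}\sum_k\E\big(h_{t-t_k}(X)h_{t-t_k}(X)^T;\ |X|\le R'\big)
\]
has a nonzero limit.

In the second row, substitute $X=Rx$ and use \eqref{eq:h}. The limit is a positive multiple of
\[
\int_0^1\!\!\int xx^T\chi\big((1-u)|x|^{-\beta}\big)^2\,\nu(dx)\,d(u^a).
\]
The bound $C(|x|^2\wedge|x|^{2-2\beta})$ on the integrand and the tail bound in \eqref{eq:P} control the regions near $0$ and $\infty$ uniformly in $t$, because $2-2\beta<\gamma<2$.

In the third row, the region $|X|\le KR$ contributes $O(1/\ln t)$ for each fixed $K$. Outside it, $h_{t-t_k}(X)$ equals $\ell(t-t_k)|X|^{-\beta}X$ up to a relative error that is small for large $K$ and $t$. Since $2-2\beta=\gamma$,
\[
\E\big(|X|^{-2\beta}XX^T;\ KR<|X|\le R'\big)=\gamma\ln\frac{R'}R\Big(\int\vartheta\vartheta^T\,\Lambda(d\vartheta)+o(1)\Big).
\]
Finally, $\ln(R'/R)\sim(a/\gamma-1/\beta)\ln t$ and $N^{-1}\sum_k(1-t_k/t)^2\to\int_0^1(1-u)^2\,d(u^a)$. Hence $\Gamma_t$ converges to a positive multiple of $\int\vartheta\vartheta^T\,\Lambda(d\vartheta)$.
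\end{proof}

\end{document}
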